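\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{Optimal Anomaly Detection from Randomly Projected Data
with General Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compressed PCA subspace method looks for anomalies in data that have been
randomly projected from dimension $l$ to dimension $p$. Ding and Kolaczyk
approximated its power under a spiked covariance model, with $l/p$ tending to a
constant and $n\ge p$ training observations, and asked what is possible when
$n\ll p$. We answer this question without the spiked model and for any compression
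ratio. The covariance and the projection affect detection through one scale and one
measure on $[0,1]$, to which the projection contributes an atom at zero. We give an
explicit formula for power in these terms, and a test with finite-sample control of
size that attains it, to any prescribed accuracy, without knowledge of the
covariance. Unless the covariance has effectively only $O(n)$ nonzero eigenvalues,
no test of the compressed data has greater worst-case power, even one designed for
the true covariance. For example, if the eigenvalues are $j^{-2}$, the optimal
power against an anomaly of length $\gamma$ is that of a standard normal shift of
size $4n^{3/2}\gamma^2/\pi^2$ as soon as $p\gg n$, however large $l$ may be.
\end{abstract}

\section{Introduction}

A common way to monitor a high-dimensional system is to learn its dominant modes of
variation by principal component analysis (PCA), and to raise an alarm when a new
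observation lies far from their span. This is the subspace method of Jackson and
Mudholkar~\cite{jm}, whose applications include computer network traffic~\cite{lcd}.
To reduce computation and protect confidentiality, Ding and Kolaczyk~\cite{dk}
proposed applying it after a Gaussian random projection from dimension $l$ to
dimension $p$. Their main result~\cite[Thm 4]{dk} says that, with $n\ge p$ training
observations, the projection divides the effective squared length of an anomaly by
$\sqrt{c+1}$, where $c=l/p$.

That result assumes that $c$ converges and that all but a fixed number of the
covariance eigenvalues equal one. It leaves the case $n\ll p$ open. If the
eigenvalues instead decay gradually, there is no fixed subspace to be learned. A
larger training sample then resolves more components, many components are only
partly resolved, and it is not evident what compression costs or which statistic
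should be used.

In this paper we solve the problem for $1\ll n\ll p\le l$ and a general covariance.
We describe the effect of the projection on the spectrum, construct a test and
compute its limiting power, and prove a matching upper bound for all tests. The
upper bound holds separately at each covariance, and not merely at the least
favorable member of a class. The power formula of~\cite{dk} is the simplest special
case, and our test attains it with $n$ growing arbitrarily slowly. For spectra that
decay quickly enough, compression costs nothing.

Several lines of later work are related to ours. The effect of sketching on PCA
anomaly scores is bounded in~\cite{sgw}, and its effect on spiked eigenvalues and
eigenvectors is found in~\cite{yldw}; neither concerns optimal testing. In~\cite{ljw},
Hotelling's test is applied after projection to fewer than $n$ dimensions. For
uncompressed data, tests of means that remove a few strong components are studied
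in~\cite{ay,wx}. The two closest results that we know are the following.
Wang~\cite[Thm 3]{wang} attains the known-covariance maximin power for $n\ll p$,
provided that there are $o(\sqrt n)$ dominant directions and that the rest of the
spectrum is bounded above and below. Such spectra correspond to the single case
$H=\delta_0$ below. Robinson and Latimer~\cite{rl} allow general regular spectra in
a compact interval, with $p/n$ tending to a limit in $(0,1)$, and optimize power
within a class of shrinkage statistics. Their solution, like ours, involves the
Hilbert transform of a spectral density.

We also draw on ideas from other areas. Our power is expressed through Voiculescu's
free Fisher information~\cite{voi}, which also governs rotationally invariant matrix
denoising~\cite{babp,pbm}. Our spectral limit is a form of the Marchenko--Pastur
equation~\cite{mp} associated with freely infinitely divisible laws~\cite{bg}, and
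its regularity parallels~\cite{biane}. Calibration by ranks is the device of
conformal prediction~\cite{vgs}. The upper bound combines a quantum ergodicity
argument in the style of~\cite{shn,ces}, an eigenvector overlap calculation as
in~\cite{lp}, and the two-copy method of~\cite{df}.

Section~\ref{sec:bg} sets up the problem, and Section~\ref{sec:main} states the
results. Section~\ref{sec:ex} evaluates them for particular spectra, and
Section~\ref{sec:disc} discusses their limits. All proofs are in the appendix.

\section{Background}\label{sec:bg}

Let $X_0\sim N(\mu,\Sigma)$ and $X_1,\dots,X_n\sim N(0,\Sigma)$ be independent in
$\mathbb R^l$, where $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_l>0$. Let
$\Phi$ be an independent $l\times p$ matrix of independent standard normal entries.
The analyst sees only
$$Y_i=p^{-1/2}\Phi^TX_i,\qquad i=0,\dots,n,$$
and must decide whether $\mu=0$. Given $\Phi$, each $Y_i$ has covariance
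$\Sigma^*=\Phi^T\Sigma\Phi/p$, with eigenvalues $\sigma_1^*\ge\dots\ge\sigma_p^*$.
Size and power are computed over both the data and $\Phi$. Fix a level
$\alpha\in(0,1)$, put $N=n+1$ and $\gamma=\|\mu\|$, and write
$$\beta(t)=\mathbb P(Z\ge z_{1-\alpha}-t),\qquad Z\sim N(0,1).$$

The statistic $\hat Q^*$ of~\cite{dk} is the squared distance from $Y_0$ to the span
of the first $k$ principal components of $Y_1,\dots,Y_n$. Suppose that
$l/p=c+o(p^{-1/2})$, that $m<k$ fixed eigenvalues exceed $1+\sqrt c$ while the rest
equal one, and that $\mu$ is orthogonal to the first $k$ eigenvectors. For $n\ge p$,
and under a normal approximation, \cite[Thm 4]{dk} gives $\hat Q^*$ the power
\begin{equation}\label{eq:dk}
\beta\bigl(\gamma^2/\sqrt{2l(c+1)}\bigr)
\end{equation}
to first order.

To describe a general spectrum, choose a scale $\kappa>0$ and put
$$x_j=\frac{\sigma_j}{\kappa},\qquad y_j=\frac{x_j}{1+x_j},\qquad
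\omega_n=\frac{1}{np}\Bigl(\sum_j y_j\Bigr)^2 .$$
Define $x_j^*$ and $y_j^*$ from $\sigma_j^*$ in the same way. With $\delta_y$ the
unit mass at $y$, let
\begin{equation}\label{eq:H}
H_n=\frac1n\sum_{j=1}^l y_j^2\,\delta_{y_j}+\omega_n\,\delta_0 .
\end{equation}
All of $l,p,\Sigma,\mu,\kappa$ may vary with $n$.

\medskip\noindent{\bf Assumption A.} We have $n\to\infty$, $n=o(p)$ and $p\le l$.
The measures $H_n$ converge weakly to a finite measure $H$ on $[0,1]$ with
\begin{equation}\label{eq:nondeg}
H(\{1\})<1<\int y^{-2}H(dy)\le\infty .
\end{equation}

This asks very little of $\Sigma$. There is always exactly one $\kappa$ for which
$H_n$ has total mass one. With that choice, every sequence of covariances has a
subsequence along which $H_n$ converges, and (\ref{eq:nondeg}) holds unless
$H=\delta_1$. That exception is the critical case in which $n+o(n)$ eigenvalues
dominate all the others.

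We call a sequence of anomalies \emph{residual} if
\begin{equation}\label{eq:resid}
\mu^T\Sigma(\Sigma+\kappa I)^{-1}\mu=o(\|\mu\|^2),
\end{equation}
that is, if they lie mostly along eigenvectors with $\sigma_j\ll\kappa$. This
includes the alternatives of~\cite{dk}. It also includes all but a vanishing
fraction of the members of any orthonormal basis, such as the coordinate axes,
since the left side of (\ref{eq:resid}) averages to
$l^{-1}\sum_jy_j=O(\sqrt{np}/l)$ over the basis.

\section{Main Results}\label{sec:main}

Let $G=(Y_i^TY_{i'})_{0\le i,i'\le n}$ be the Gram matrix of the compressed data. We
treat in turn (i) its spectrum under the null hypothesis, (ii) the power of a test
computed from it, and (iii) the greatest power available to any test.

\subsection{The Compressed Spectrum in the Absence of Anomalies}

\begin{theorem}\label{thm:spec}
Under Assumption A, $n^{-1}\sum_j(y_j^*)^2\delta_{y_j^*}$ converges weakly to $H$ in
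probability. For each $\zeta$ in the upper half-plane $\mathbb C^+$, the equation
\begin{equation}\label{eq:s}
\zeta=-\frac1s+\int\frac{1-s}{1-y+ys}\,H(dy)
\end{equation}
has a unique solution $s(\zeta)\in\mathbb C^+$. It has the form
$s(\zeta)=\int f(t)(t-\zeta)^{-1}dt$, where $f\ge0$ is bounded and continuous and
$0<\int f\le1$. If $\mu=0$, the empirical eigenvalue distribution of
$N^{-1}(G/\kappa-\sum_jy_j^*I)$ converges vaguely to $f(t)\,dt$ in probability.
\end{theorem}

Thus the whole effect of the projection is the atom $\omega_n\delta_0$ in
(\ref{eq:H}). In the spiked model this atom is $c$ times as heavy as the rest of
$H_n$, which accounts for the factor $c+1$ in (\ref{eq:dk}). Power will depend on
$H$ through
$$\I(H)=\frac{4\pi^2}{3}\int f(t)^3\,dt\in(0,\infty).$$

\subsection{Power for Detecting Anomalies}

Fix a tuning constant $\epsilon\in(0,1/3]$. Arrange the eigenvalues of $G$ in
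increasing order, in consecutive blocks of size $\lfloor\epsilon N\rfloor$. Let $a$
and $a+b$ be the means of the second and third blocks. Let $r_i(\zeta)$ be the $i$-th
diagonal entry of $(G-\zeta I)^{-1}$, and $r(\zeta)$ the average of these entries.
Give observation $i$ the score
\begin{equation}\label{eq:T}
T_i=\int_{|t-a|\le b/\epsilon^2}\re r(\zeta)\,
\im\frac{r(\zeta)^2}{r_i(\zeta)}\,dt,\qquad \zeta=t+\ii\epsilon b .
\end{equation}
Declare an anomaly if $\#\{i:T_i\ge T_0\}\le\alpha N$. (If the blocks are empty or
$b=0$, declare none.) The test uses none of $\Sigma$, $\kappa$, $l$ or $\Phi$.

This is a smoothed form of the subspace method. If $(d_j,\hat u_j)$ are the
eigenpairs of $\sum_{i\ge1}Y_iY_i^T$, the Schur complement formula gives
$$\frac1{r_0(\zeta)}=\|Y_0\|^2-\sum_j\frac{d_j}{d_j-\zeta}(\hat u_j^TY_0)^2-\zeta .$$
Where $\hat Q^*$ subtracts each squared principal component with weight zero or one,
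(\ref{eq:T}) uses weights fitted to the observed spectrum.

\begin{theorem}\label{thm:power}
The test has size at most $\alpha$ for every $n$ and $\Sigma$. Under Assumption A
there are numbers $\I_\epsilon>0$, defined for all small $\epsilon$ and depending
only on $H$ and $\epsilon$, such that $\I_\epsilon\to\I(H)$ as $\epsilon\to0$ and the
following holds. Against every residual sequence of anomalies with
\begin{equation}\label{eq:h}
\frac{\|\mu\|^2}{\kappa\sqrt{2n}}\to h\in(0,\infty],
\end{equation}
the power of the test converges to $\beta(h\sqrt{\I_\epsilon})$.
\end{theorem}

\subsection{Optimality at Each Covariance}

\begin{theorem}\label{thm:opt}
Suppose that Assumption A holds, that $0$ lies in the support of $H$, and that
$0<h<\infty$. Take any sequence of possibly randomized tests based on
$Y_0,\dots,Y_n$ with size at most $\alpha$ at $\Sigma$. The tests may depend on
$\Sigma$ and $h$. Then there is a residual sequence of anomalies satisfying
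(\ref{eq:h}) against which
$$\limsup_{n\to\infty}\ \text{\sc Power}\le\beta\bigl(h\sqrt{\I(H)}\bigr).$$
If $\omega_n\to0$, the same is true of tests based on the uncompressed Gram matrix
$(X_i^TX_{i'})$.
\end{theorem}

Theorems~\ref{thm:power} and~\ref{thm:opt} identify $\beta(h\sqrt{\I(H)})$ as the
optimal limiting power. The support condition fails only when $\Sigma$ has rank
$O(n)$ up to a remainder that contributes nothing to $H$. By the last assertion,
compression is lossless whenever $\omega_n\to0$: no rotation-invariant method
applied to the original data, and in particular no PCA subspace method, can do
better.

\section{Examples}\label{sec:ex}

\emph{A diffuse tail.} Let $\theta_1=\sum_{j>k}\sigma_j$ and
$\theta_2=\sum_{j>k}\sigma_j^2$. Suppose that $k=o(n)$ and
$n\sigma_{k+1}^2=o(\theta_2+\theta_1^2/p)$. Taking
$n\kappa^2=\theta_2+\theta_1^2/p$ gives $H=\delta_0$. Then $f$ is a semicircle density
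of variance one, $\I(H)=1$, and the optimal power is
$$\beta\Bigl(\gamma^2\big/\sqrt{2\theta_2(1+c_{\rm eff})}\Bigr),\qquad
c_{\rm eff}=\frac{\theta_1^2/\theta_2}{p}.$$
The effective rank of the tail takes the place of $l$ in the compression ratio. In
the spiked model we recover (\ref{eq:dk}), with $n\to\infty$ in place of $n\ge p$
and with no condition on $c$ or on the strength of the spikes. (If $n$ is not $o(p)$,
the power (\ref{eq:dk}) is attained by discarding observations.)

\emph{Rapid decay.} Let $\sigma_j=j^{-2}$ and $\kappa=(\pi/4n)^2$. Then
$\sum_jy_j\sim2n$, so $\omega_n\to0$ for every $l$. Riemann sums show that $H$ has
support $[0,1]$ and no atoms, and turn (\ref{eq:s}) into $\zeta=-1/s+2/\sqrt s-2$.
Hence
$$f(t)=\frac{2\sqrt{t+1}}{\pi(t+2)^2}\quad(t\ge-1),\qquad
\I(H)=\frac{32}{3\pi}\,B\Bigl(\frac52,\frac72\Bigr)=\frac18 .$$
The optimal power is $\beta(4n^{3/2}\gamma^2/\pi^2)$, which involves neither $l$
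nor $p$.

\emph{Slow decay.} Let $\sigma_j=j^{-q}$ with $1/2<q<1$, and put
$p_0=n^{2q-1}l^{2-2q}$. With $\kappa=n^{-q}$ we find $\omega_n\sim(1-q)^{-2}p_0/p$.
For $p\gg p_0$, compression is lossless and detection begins at
$\gamma^2\asymp n^{1/2-q}$. For $p\ll p_0$, the first example applies with $k/n\to0$
slowly, and detection begins at the larger value $\gamma^2\asymp l^{1-q}/\sqrt p$.
When $p/p_0$ has a finite positive limit, the theorems give the exact power in the
transition.

\section{Discussion}\label{sec:disc}

We have determined the optimal power of compressed anomaly detection in the regime
$n\ll p$, for general spectra and any degree of compression. The results are
first-order limits. We give no rates of convergence, and we have not studied the
choice of $\epsilon$ in finite samples. They concern the statistic (\ref{eq:T}), and
do not assert that $\hat Q^*$ has the same power.

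Several cases remain open. We have excluded the critical limit $H=\delta_1$. When $0$
is outside the support of $H$, Theorem~\ref{thm:power} holds but we have no matching
upper bound. We have not determined the optimal power when $n$ is comparable to $p$,
or when the analyst is also given $\Phi$. Finally, control of size needs only
exchangeability of the observations, whereas the results on power use normality.

\section{Appendix}

Write $\tau=N^{-1}\tr$, $\|B\|_\tau=N^{-1/2}\|B\|_F$ and $\Pi=p^{-1/2}\Phi^T$. Let
$\mathcal P_\eta$ denote convolution with $\eta/\{\pi(t^2+\eta^2)\}$, and let $e_0$ be
the basis vector of $\mathbb R^N$ indexing the new observation. By rotational
invariance we take $\Sigma$ diagonal. We pass to subsequences freely. In particular,
functions of $\Phi$ that converge in probability may be taken to converge almost
surely, after which we argue for a fixed sequence $\Phi$. The vectors $\xi_j$ are
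always independent $N(0,I_N)$. We use three standard facts.

(G1) If $a_j\ge0$, $\max_ja_j=O(1)$ and $\sum_ja_j^2=O(N)$, then
$\|N^{-1}\sum_ja_j(\xi_j\xi_j^T-I)\|$ has bounded moments of every order, and is below
a constant with probability tending to one. To see this, apply the inequality
$\mathbb P(|\sum_ja_j(Z_j^2-1)|>2\|a\|_2\sqrt t+2\|a\|_\infty t)\le2e^{-t}$
of~\cite{lm}, with $t\ge3N$, on a $1/4$-net of the sphere with at most $9^N$ points.

(G2) Let $u,u'$ be two rows of a Haar orthogonal matrix, and let $B$ be symmetric with
$\|B\|=O(1)$ and $\tau(B^2)-\tau(B)^2\to v$. Then $\sqrt{N/2}\,(u^TBu-\tau(B))$ and
the same form in $u'$ converge to independent $N(0,v)$ variables. Indeed, center $B$ to
have trace zero and obtain $u,u'$ from $\xi_1,\xi_2$ by Gram--Schmidt. The two forms
are $\xi_j^TB\xi_j/\sqrt{2N}+o_P(1)$, and Lindeberg's theorem applies.

(G3) For deterministic $B$, $E\|B\Phi\|\le\sqrt p\,\|B\|+\|B\|_F$. If $\Pi_K$ consists
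of $K=o(p)$ columns of $\Pi$, then $\|\Pi_K^T\Pi_K-I\|=o_P(1)$. These follow from the
Chevet--Gordon inequalities; see~\cite{ds}.

\subsection{Proof of Theorem 1}

\subsubsection{The spectrum of $\Sigma^*$}
Assumption A gives $\sum_jy_j^2=O(N)$ and $\sum_jy_j=O(\sqrt{Np})$. Let
$L=\lfloor\frac13\log_2(p/N)\rfloor$. One of the $L$ ranges $2^{i-1}N<j\le2^iN$,
$L<i\le2L$, contributes $O(N/L)$ to $\sum_jy_j^2$. Its right endpoint $K$ satisfies
$$N=o(K),\qquad K=o(p),\qquad Ky_K^2=o(N).$$
In particular $x_j\sim y_j\to0$ uniformly in $j\ge K$. Write
$\Sigma^*/\kappa=\Gamma_1+\Gamma_2$, where the two terms come from the coordinates
$j\le K$ and $j>K$ of $\Sigma$. By (G3),
\begin{equation}\label{eq:G2}
K\|\Gamma_2\|^2=O_P(Kx_K^2+KN/p)=o_P(N).
\end{equation}
Also by (G3), the nonzero eigenvalues of $\Gamma_1$ are $x_j(1+o_P(1))$, uniformly in
$j\le K$. Weyl's inequality then gives $|y_j^*-y_j|\le o_P(1)y_j+\|\Gamma_2\|$ for
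$j\le K$. These differences tend to zero uniformly, and the sum of their squares is
$o_P(N)$. Hence the indices $j\le K$ contribute asymptotically equal measures to
$n^{-1}\sum_j(y_j^*)^2\delta_{y_j^*}$ and to $H_n$.

The remaining parts of both measures are supported on $[0,o_P(1)]$, so it suffices
to compare their masses. By interlacing, $\sum_{j>K}(x_j^*)^2$ lies between
$\tr\Gamma_2^2-K\|\Gamma_2\|^2$ and $\tr\Gamma_2^2$. Direct calculation gives
$$E\tr\Gamma_2^2=\Bigl(1+\frac1p\Bigr)\sum_{j>K}x_j^2
+\frac1p\Bigl(\sum_{j>K}x_j\Bigr)^2=\sum_{j>K}y_j^2+n\omega_n+o(N),$$
where we used $\sum_{j\le K}y_j=O(\sqrt{KN})=o(\sqrt{Np})$. Finally,
$(\tr\Gamma_2^2)^{1/4}$ is a Schatten norm of a linear function of $\Phi$, with
Lipschitz constant at most $(x_K/p)^{1/2}$. Gaussian concentration gives
$\tr\Gamma_2^2=E\tr\Gamma_2^2+o_P(N)$, and the first assertion follows.

\subsubsection{Solutions of (\ref{eq:s})}
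Put $\phi_s(y)=s/(1-y+ys)$, so that (\ref{eq:s}) reads
$1+\zeta s=(1-s)\int\phi_s\,dH$. Taking imaginary parts in (\ref{eq:s}) gives
$\im\zeta=|s|^{-2}\im s\,(1-\int|\phi_s|^2dH)$. Every solution in $\mathbb C^+$
therefore has $\int|\phi_s|^2dH<1$. Since $|\phi_s(y)|\ge(y+1/|s|)^{-1}$,
(\ref{eq:nondeg}) forces $|s|\le C$. The equation then gives
\begin{equation}\label{eq:decay}
|s|\le C/(1+|\zeta|).
\end{equation}
If $s,s'$ are solutions at $\zeta,\zeta'$, then
$$\zeta-\zeta'=\frac{s-s'}{ss'}\Bigl(1-\int\phi_s\phi_{s'}\,dH\Bigr).$$
The last factor has real part at least
$$\frac12\int|\phi_s-\overline{\phi_{s'}}|^2dH
\ge C^{-1}|s-\overline{s'}|^2\int(1-y)^2H(dy).$$
The integral on the right is positive by (\ref{eq:nondeg}), and
$|s-\overline{s'}|\ge|s-s'|$. Hence
\begin{equation}\label{eq:holder}
|s-s'|^3\le C|\zeta-\zeta'|,
\end{equation}
which proves uniqueness.

\subsubsection{The spectrum of the Gram matrix}
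Given $\Phi$ and $\mu=0$, the matrix in the theorem has the law of $M$ below, with
weights $x_j^*$.

\begin{lemma}\label{lem:mp}
Let $x_j>0$ be any deterministic weights such that $y_j=x_j/(1+x_j)$ satisfy
$N^{-1}\sum_jy_j^2\delta_{y_j}\to H$. Put
$$M=\frac1N\sum_j(x_j\xi_j\xi_j^T-y_jI),\qquad M_j=M-\frac{x_j}{N}\xi_j\xi_j^T .$$
Let $R,R_j$ be their resolvents at $\zeta$, and set $s_N=\tau(R)$ and
$q_j=\xi_j^TR_j\xi_j/N$. Then (\ref{eq:s}) has a solution $s$. For each $\eta>0$, the
suprema of $|s_N-s|$ and $|q_j-s|$ over the whole line $\im\zeta=\eta$ tend to zero
in probability, uniformly in $j$.
\end{lemma}

\begin{IEEEproof}
Choose $y_0<1$ with $H([y_0,1])<y_0^2$, and write $M=S+W$, where
$S=N^{-1}\sum_{y_j>y_0}x_j\xi_j\xi_j^T$. Then $\limsup\operatorname{rank}(S)/N<1$.
Up to a bounded multiple of $I$, the matrix $W$ is of the form in (G1). So, with
probability tending to one, $M\succeq-CI$ and a fixed positive fraction of the
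eigenvalues of $M$ lie in $[-C,C]$. Since $M+(1+\|W\|)I\succeq S+I$, we also have
\begin{equation}\label{eq:RS}
|R|\preceq\Lambda\,(S+I)^{-1},\qquad \Lambda=1+\frac{1+\|W\|+|\zeta|}{\im\zeta}.
\end{equation}

Let $\psi$ be bounded, monotone and Lipschitz. By interlacing,
\begin{equation}\label{eq:loo}
|\tr\psi(M-tI)-\tr\psi(M_j-tI)|\le C\min(1,x_j\|\xi_j\|^2/N)
\le2Cy_j(1+\|\xi_j\|^2/N).
\end{equation}
By the Efron--Stein inequality, $\tau(\psi(M-tI))$ has variance $O(1/N)$, uniformly in
$t$. It is monotone and continuous in $t$. Bracketing by finitely many values of $t$,
as in the Glivenko--Cantelli theorem, shows that it is uniformly within $o_P(1)$ of
its mean. The same argument applies to $\xi_j^T\psi(M_j-tI)\xi_j/N$ given $M_j$. The
function $1/(x-\ii\eta)$ is a linear combination of four such $\psi$. Hence $s_N$ and
$q_j$ are uniformly within $o_P(1)$ of $m_N=Es_N$, and it remains to treat $m_N$.

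The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
R\xi_j=\frac{R_j\xi_j}{1+x_jq_j},\qquad
\frac{x_j}{N}\xi_j^TR\xi_j=1-\frac1{1+x_jq_j}=y_j\phi_{q_j}(y_j).
\end{equation}
Now $1+\zeta s_N=\tau(MR)$ and $y\phi_q(y)-yq=y^2(1-q)\phi_q(y)$. Moreover,
$|Eq_j-m_N|\le Cy_j/N$ by (\ref{eq:loo}). Therefore
$$1+\zeta m_N=\frac1N\sum_jy_j^2\,E\bigl[(1-q_j)\phi_{q_j}(y_j)\bigr]+O(1/N).$$
The variables in brackets have $L^2$ norm $O(1+|\zeta|)$, uniformly in $j$. For
$y_j>y_0$ this holds because $y_j|\phi_{q_j}(y_j)|\le\Lambda$, by (\ref{eq:RS}) and
(\ref{eq:sm}). For $y_j\le y_0$ it holds because (\ref{eq:sm}) gives
\begin{equation}\label{eq:den}
|1+x_jq_j|^{-1}\le1+x_j\|\xi_j\|^2/(N\eta).
\end{equation}
Thus, along any sequence of points $\zeta$ on the line for which $\im m_N$ stays
bounded away from zero,
$$1+\zeta m_N=(1-m_N)\int\phi_{m_N}\,dH+o(1+|\zeta|).$$
For bounded $\zeta$, the first paragraph shows that $\im m_N$ does stay bounded away
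from zero. Every limit point then solves (\ref{eq:s}), so $m_N-s\to0$. For
$|\zeta|\to\infty$ the last display is contradictory, so $\im m_N\to0$. Then $m_N\to0$,
because $|m_N|^2\le\im m_N/\eta$, and $s\to0$ by (\ref{eq:decay}).
\end{IEEEproof}

Convergence of Stieltjes transforms gives vague convergence to a nonzero measure of
mass at most one. By (\ref{eq:holder}), $s$ extends uniformly continuously to the real
axis, so this measure has density $f=\im s/\pi$. This proves the theorem.

For later use, note that the support of $f$ is bounded below. By (\ref{eq:decay}) and
Cauchy's theorem, $\int_{\mathbb R}s^2=\int_{\mathbb R}s^3=0$. Taking imaginary parts,
\begin{equation}\label{eq:ident}
\int(\re s)f=0,\qquad \int(\re s)^2f=\frac{\pi^2}3\int f^3=\frac{\I(H)}4 .
\end{equation}

\subsection{Proof of Theorem 2}

When $\mu=0$ the scores are exchangeable. At most $\alpha N$ indices $i'$ can satisfy
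$\#\{i:T_i\ge T_{i'}\}\le\alpha N$, so the size is at most $\alpha$. We turn to power.

\subsubsection{The compressed anomaly}
Let $\nu=\Pi\mu$, with coordinates $\nu_j$ in the eigenbasis of $\Sigma^*$. Clearly
$\|\nu\|^2=(1+o_P(1))\|\mu\|^2$. We claim that
\begin{equation}\label{eq:nu}
\sum_jy_j^*\nu_j^2=o_P(\|\mu\|^2).
\end{equation}
Fix $\rho\in(0,1)$. Split $\Sigma^*/\kappa=\Gamma'+\Gamma''$ and $\mu=\mu'+\mu''$
according as $x_j>\rho$ or $x_j\le\rho$. The first group has $O(N)$ coordinates, and
$\|\mu'\|=o(\|\mu\|)$ by (\ref{eq:resid}). The projector $P$ onto the range of
$\Gamma'$ is independent of $\Pi\mu''$, so $\|P\nu\|=o_P(\|\mu\|)$. Since
$y\le\min(1,x)$, the left side of (\ref{eq:nu}) is at most
$2\|P\nu\|^2+2\|\Gamma''\|\|\nu\|^2$. By (G3), $E\|\Gamma''\|^{1/2}\le\sqrt\rho+o(1)$.
As $\rho$ is arbitrary, (\ref{eq:nu}) follows.

\subsubsection{Expansion of the resolvent}
Fix $\Phi$ and drop the stars. The test is unchanged by increasing affine maps of the
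spectrum of $G$. We may therefore replace $G$ by
$$\tilde M=M+\Delta e_0e_0^T+e_0w^T+we_0^T,\qquad
\Delta=\frac{\|\nu\|^2}{N\kappa},\qquad
w=\frac1{N\sqrt\kappa}\sum_j\sqrt{x_j}\,\nu_j\xi_j ,$$
with $M$ as in Lemma~\ref{lem:mp}. Here $h_N=\Delta\sqrt{N/2}\to h$. Let $\tilde R$ be
the resolvent of $\tilde M$, and let $\tilde s_N=\tau(\tilde R)$.

All estimates in this step are uniform on compact subsets of $\mathbb C^+$. For this
we use that the supremum of an analytic function on such a set is bounded by a
constant times its $L^1$ or $L^2$ norm on a slightly larger one.

The eigenvectors of $M$ may be taken Haar distributed and independent of its
eigenvalues. Hence $E|R_{ii}-s_N|^2\le2/\{N(\im\zeta)^2\}$, and
$R_{ii}=s_N+O_P(N^{-1/2})$ for each $i$. The matrix $\tilde R-R$ has rank at most two
and norm at most $2/\im\zeta$, so $\sum_i|\tilde R_{ii}-R_{ii}|\le4/\im\zeta$. Thus
$\tilde s_N=s_N+O(1/N)$. By exchangeability, also $\tilde R_{ii}=R_{ii}+O_P(1/N)$ for
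each $i\ge1$.

For $i=0$, put $\chi=e_0^TRw$. The resolvent identity for this rank-two perturbation
gives
\begin{equation}\label{eq:rank2}
\frac1{\tilde R_{00}}=\frac{(1+\chi)^2}{R_{00}}+\Delta-w^TRw .
\end{equation}
Split $w=w'+w''$ according as $y_j>y_0$ or $y_j\le y_0$. Since
$B(B^TB+I)^{-1}B^T\preceq I$ for every matrix $B$,
$$w'^T(S+I)^{-1}w'\le\frac1{N\kappa}\sum_{y_j>y_0}\nu_j^2,
\qquad\text{while}\qquad
E\|w''\|^2=\frac1{N\kappa}\sum_{y_j\le y_0}x_j\nu_j^2 .$$
Both are $o(\Delta)$ by (\ref{eq:nu}). By (\ref{eq:RS}), $w^TRw$ and $\|Rw\|^2$ are
then $o_P(\Delta)$. The coordinates of $Rw$ are exchangeable, so each has expected
share $1/N$ of the integral of $\|Rw\|^2$ over a compact set. Hence
$|\chi|^2=o_P(\Delta/N)$. Since $1/N=o(\Delta)$ and $R_{00}\to s\ne0$,
(\ref{eq:rank2}) becomes $1/\tilde R_{00}=1/R_{00}+\Delta(1+o_P(1))$. Altogether, for
each $i$,
\begin{equation}\label{eq:exp}
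\sqrt{\frac N2}\Bigl(\frac{\tilde s_N^2}{\tilde R_{ii}}-\tilde s_N\Bigr)
=-\sqrt{\frac N2}\,(R_{ii}-s_N)+\mathbf 1_{\{i=0\}}h_N\bigl(s^2+o_P(1)\bigr)+o_P(1).
\end{equation}

\subsubsection{The scores}
Take $3\epsilon<\int f$. By Lemma~\ref{lem:mp} and interlacing, $a$ and $a+b$ converge
in probability to the averages of the quantile function of $f$ over
$(\epsilon,2\epsilon)$ and $(2\epsilon,3\epsilon)$. Call the limits $a_\epsilon$ and
$a_\epsilon+b_\epsilon$. They stay bounded as $\epsilon\to0$, and
$b_\epsilon\ge\epsilon/\|f\|_\infty$. Put $\eta=\epsilon b_\epsilon$ and
$U=\{t:|t-a_\epsilon|\le b_\epsilon/\epsilon^2\}$, and define
$$g_\epsilon=-\mathcal P_\eta\bigl[\mathbf 1_U\re s(\cdot+\ii\eta)\bigr],\qquad
J_\epsilon=\frac1\pi\int_U\bigl[(\re s)^2\im s\bigr](t+\ii\eta)\,dt,\qquad
V_\epsilon=\int g_\epsilon^2f-\Bigl(\int g_\epsilon f\Bigr)^2 .$$
As $\epsilon\to0$, $\eta\to0$ and $U$ exhausts $\mathbb R$. By (\ref{eq:decay}),
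(\ref{eq:holder}) and (\ref{eq:ident}), $g_\epsilon\to-\re s$ uniformly, and both
$J_\epsilon$ and $V_\epsilon$ tend to $\I(H)/4$. Fix $\epsilon$ small enough that
they are positive.

The functions in (\ref{eq:exp}), and hence their derivatives, are
$O_P(1+\mathbf 1_{\{i=0\}}h_N)$ on compact sets. We may therefore replace $a$, $b$ and
the factor $\re r$ by their limits when we insert (\ref{eq:exp}) in (\ref{eq:T}). After
a common shift and multiplication by $\sqrt{N/2}/\pi$, the score $T_i$ equals
$$\sqrt{N/2}\,\bigl\{g_\epsilon(M)_{ii}-\tau(g_\epsilon(M))\bigr\}
+\mathbf 1_{\{i=0\}}h_N\bigl(2J_\epsilon+o_P(1)\bigr)+o_P(1).$$
The function $g_\epsilon$ is continuous and vanishes at infinity. By vague convergence
and (G2), the first terms for any two indices converge to independent
$N(0,V_\epsilon)$ variables. By exchangeability and Chebyshev's inequality, the
empirical distribution of the scores with $i\ge1$ converges to $N(0,V_\epsilon)$ in
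probability. The power therefore tends to $\beta(2hJ_\epsilon/\sqrt{V_\epsilon})$.
This is the claim, with $\I_\epsilon=4J_\epsilon^2/V_\epsilon$.

\subsection{Proof of Theorem 3}

For small $\rho>0$, let $\mathcal M_\rho$ consist of those $\mu$ for which
$$\mu^T\Sigma(\Sigma+\kappa I)^{-1}\mu\le\rho\|\mu\|^2
\quad\text{and}\quad\Bigl|\frac{\|\mu\|^2}{\kappa\sqrt{2N}}-h\Bigr|\le\rho .$$
We show that the infimum of the power over $\mathcal M_\rho$ has upper limit at most
$\beta(h\sqrt{\I(H)}+C\rho)$. Letting $\rho\to0$ slowly then proves the theorem. The
plan is to put a normal prior on $\mu$, write down the likelihood ratio of the whitened
data, and average it over signs that the test cannot see.

\subsubsection{Reduction and choice of prior}
Given the $X_i$, the rows of $[Y_0,\dots,Y_n]$ are independent centered normal vectors
with covariance $(X_i^TX_{i'})/p$. Thus $G$ is sufficient for the compressed data, and
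these data can be simulated from the uncompressed Gram matrix. Pass to a subsequence
along which $\omega_n\to\omega$. We regard the test as a function of $G$ if
$\omega>0$, and of the uncompressed Gram matrix if $\omega=0$.

Under both hypotheses, the law of this matrix is invariant under conjugation by
orthogonal matrices that fix $e_0$. After averaging over them, the rejection
probability $\Psi$ depends only on the eigenvalues and on the \emph{absolute values} of
the coordinates of $e_0$ in an eigenbasis.

Write the Gram matrix as $\kappa\,\Xi^T\Gamma\Xi$, where $\Xi$ is the whitened data
matrix. Here $\Gamma=\diag(x_j^*)$ if $\omega>0$, in which case we condition on $\Phi$,
and $\Gamma=\diag(x_j)$ if $\omega=0$. Under the null hypothesis $\Xi$ has rows
$\xi_j^T$, and in either case Lemma~\ref{lem:mp} applies to the corresponding $M$. We
now choose a prior under which column $0$ of $\Xi$ is $N(0,I+D)$, where $D\succeq0$ and
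\begin{equation}\label{eq:D}
\tr D^2=O(1),\qquad\|D\|=O(N^{-1/2}),\qquad\tr(\Gamma D)/\sqrt{2N}\to h .
\end{equation}
In Cases 1 and 2 we shall also have
\begin{equation}\label{eq:D2}
\|\Gamma D\|_F\to0,\qquad\sqrt N\,\|D\|\to0 .
\end{equation}
The prior makes the $\mu_j$ independent $N(0,\vartheta_j\sigma_j)$, with
$\sum_j\vartheta_jx_j=h\sqrt{2N}$.

\emph{Case 1: $\omega>0$.} With $K$ as in (\ref{eq:G2}), take
$\vartheta_j=\vartheta\mathbf 1_{\{j>K\}}$. Then $\vartheta\asymp p^{-1/2}$. In the
eigenbasis of $\Sigma^*$, column $0$ has covariance $I+D_0$, where
$D_0=\vartheta\Gamma^{-1/2}\Gamma_2\Gamma^{-1/2}\preceq\vartheta I$. Obtain $D$ by
setting the first $K$ rows and columns of $D_0$ to zero. Since
$\|D-D_0\|_F^2\le2K\vartheta^2\to0$, this changes the alternative by $o(1)$ in total
variation. We have $\tr D^2\le p\vartheta^2$ and
$\|\Gamma D\|_F\le x^*_{K+1}\|D\|_F\le\|\Gamma_2\|\|D\|_F$. Also
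$\tr(\Gamma D)=\vartheta\{\tr\Gamma_2+O(K\|\Gamma_2\|)\}$, where
$\tr\Gamma_2=(1+o_P(1))\sum_{j>K}x_j$. So (\ref{eq:G2}) gives (\ref{eq:D}) and
(\ref{eq:D2}).

\emph{Case 2: $\omega=0$ and $H(\{0\})>0$.} Choose $\rho_N\to0$ so slowly that
$\sum_{x_j\le\rho_N}x_j^2\asymp N$. Take $\vartheta_j$ proportional to
$x_j\mathbf 1_{\{x_j\le\rho_N\}}$. Then $D=\diag(\vartheta_j)$ satisfies (\ref{eq:D})
and (\ref{eq:D2}).

\emph{Case 3: $\omega=0$ and $H(\{0\})=0$.} By the support condition, there is a fixed
$\rho'\in(0,\rho)$ for which $J=\{j:\rho'<x_j<\rho\}$ has size of order $N$. Take
$\vartheta_j=d\sqrt{2/N}\,\mathbf 1_{\{j\in J\}}$, where $dN^{-1}\sum_Jx_j=h$. Then
$d=O(1)$, and $D=\diag(\vartheta_j)$ satisfies (\ref{eq:D}).

In every case the prior variances are $O(\kappa)$, they sum to $h\kappa\sqrt{2N}$, and
for large $N$ they vanish unless $x_j\le\rho$. Hence $\mathcal M_\rho$ has prior
probability tending to one, and it suffices to bound the average power.

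From now on $E$ denotes expectation under the null hypothesis. Pass to a subsequence
along which $\frac12\tr D^2\to v$, and put
$$A=\frac{\Xi^TD\Xi-(\tr D)I}{\sqrt{2N}} .$$
By (G1), $\|A\|$ has bounded moments. Direct calculation gives $E\tau(A)^2=O(N^{-2})$
and $E\tau(A^2)\to v$, and the Gaussian Poincar\'e inequality gives
$\operatorname{Var}\tau(A^2)=O(N^{-2})$. A second-order expansion of the likelihood
ratio $\mathcal L$ of $\Xi$ gives
\begin{equation}\label{eq:LR}
\log\mathcal L=\sqrt{N/2}\,A_{00}-v/2+o_P(1).
\end{equation}

\subsubsection{The diagonal of $A$ in the eigenbasis of $M$}
Let $\lambda_i$ be the eigenvalues of $M$, and let $\hat A$ be the matrix of $A$ in a
corresponding eigenbasis. In Cases 1 and 2 put $g=-2h\re s$. In Case 3, assume
$\rho\sup|s|\le1/2$, and let $g$ be a subsequential uniform limit of
$$\frac dN\sum_{j\in J}\bigl(|1+x_js|^{-2}-1\bigr)=-2h\re s+O(\rho).$$
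The constant in $O(\rho)$ depends only on $h$ and $H$. In all cases $g$ is continuous
on the closed upper half-plane and vanishes at infinity.

\begin{lemma}\label{lem:qe}
$E\,N^{-1}\sum_i(\hat A_{ii}-g(\lambda_i))^2\to0$.
\end{lemma}

\begin{IEEEproof}
Let $\zeta=t+\ii\eta$ and $g_\eta=\mathcal P_\eta[g(\cdot+\ii\eta)]$. We shall prove,
for fixed $\eta$, that
\begin{align}
\im E\tau(AR)&\to g(\zeta)\im s(\zeta),\label{eq:F1}\\
\frac\eta\pi\,E\int\tau(ARA\bar R)\,dt&\le E\tau(Ag_\eta(M))+C\eta+o(1),\label{eq:F2}
\end{align}
with $C$ independent of $\eta$.

These two facts imply the lemma. The signed measures
$EN^{-1}\sum_i\hat A_{ii}\delta_{\lambda_i}$ have bounded total variation. By
(\ref{eq:F1}), any vague limit of them has Poisson integral $g\im s/\pi$, and so equals
$g(t)f(t)\,dt$. A residue calculation gives
$$\frac\eta\pi\int\tau(ARA\bar R)\,dt
=\frac1N\sum_{i,i'}\frac{4\eta^2\hat A_{ii'}^2}{(\lambda_i-\lambda_{i'})^2+4\eta^2}
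\ge\frac1N\sum_i\hat A_{ii}^2 .$$
Letting $N\to\infty$ and then $\eta\to0$ in (\ref{eq:F2}), we obtain
$\limsup EN^{-1}\sum_i\hat A_{ii}^2\le\int g^2f$. Both
$EN^{-1}\sum_i\hat A_{ii}g(\lambda_i)$ and $EN^{-1}\sum_ig(\lambda_i)^2$ tend to
$\int g^2f$. Expanding the square gives the lemma.

To prove (\ref{eq:F1}) and (\ref{eq:F2}) we use two further identities. For bounded
$\psi$, $\frac\eta\pi\int\psi(t)R\bar R\,dt=(\mathcal P_\eta\psi)(M)$. Also, by the same
residue calculation and Lemma~\ref{lem:mp},
\begin{equation}\label{eq:L2}
\frac\eta\pi\,E\int|s_N|^2dt
=\frac{2\eta}N\,E\sum_i\im s_N(\lambda_i+2\ii\eta)\le C\eta+o(1).
\end{equation}

\emph{Cases 1 and 2.} For a smooth matrix function $F$ of $\Xi$, Gaussian integration
by parts gives
$$E\tau(AF)=\frac1{N\sqrt{2N}}\,E\sum_{j,i,i'}(D\Xi)_{ji'}
\frac{\partial F_{i'i}}{\partial\Xi_{ji}} .$$
A term $U(\partial M)V$ in the derivative of $F$ contributes the expectation of
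$$\tau(UB)\tau(V)+N^{-1}\tau(UV^TB),\qquad B=\Xi^T\Gamma D\Xi/\sqrt{2N}.$$
A term $U(\partial A)V$ contributes the same expression with $B=\Xi^TD^2\Xi/2$. For
deterministic $Q$ we have $E\|\Xi^TQ\Xi-(\tr Q)I\|_\tau^2\le(N+1)\|Q\|_F^2$. By
(\ref{eq:D}) and (\ref{eq:D2}), the two matrices $B$ therefore tend to $hI$ and $vI$ in
mean square for the norm $\|\cdot\|_\tau$. Since $\|B\|\le\sqrt N\|B\|_\tau$, the two
expressions equal $h\tau(U)\tau(V)$ and $v\tau(U)\tau(V)$, with errors at most
$\mathcal E\|U\|_\tau\|V\|_\tau$. Here $\mathcal E$ does not depend on $U,V$, and
$E\mathcal E^2\to0$.

Taking $F=R$, with $\partial R=-R(\partial M)R$, gives $E\tau(AR)\to-hs^2$, which
implies (\ref{eq:F1}). Next take $F=RA\bar R$, for which
$$\partial F=-R(\partial M)F-F(\partial M)\bar R+R(\partial A)\bar R .$$
For each of these terms $\|U\|_\tau\|V\|_\tau\le(1+\|A\|/\eta)\tau(R\bar R)$, and
$\int\tau(R\bar R)\,dt=\pi/\eta$. So the left side of (\ref{eq:F2}) is
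$$\frac\eta\pi\,E\int\bigl\{-2h\re s_N\,\tau(AR\bar R)+v|s_N|^2\bigr\}dt+o(1).$$
By Lemma~\ref{lem:mp} we may replace $\re s_N$ by $\re s$. Then (\ref{eq:L2}) gives
(\ref{eq:F2}).

\emph{Case 3.} Here $\tau(AF)=dN^{-1}\sum_J\{\xi_j^TF\xi_j/N-\tau(F)\}$. For $F=R$,
(\ref{eq:sm}) and Lemma~\ref{lem:mp} show that the $j$-th summand is
$s/(1+x_js)-s+o(1)$ in $L^1$. The imaginary part of this limit is
$(|1+x_js|^{-2}-1)\im s$, which proves (\ref{eq:F1}).

For $F=RA\bar R$, put $A_j=A-d\,\xi_j\xi_j^T/N$. By (\ref{eq:sm}),
$$\xi_j^TF\xi_j/N=|1+x_jq_j|^{-2}
\bigl\{\xi_j^TR_jA_j\bar R_j\xi_j/N+d|q_j|^2\bigr\}.$$
The integral over $t$ of the modulus of the braces is bounded in $L^2$. By
Lemma~\ref{lem:mp} and (\ref{eq:den}), the supremum over $t$ of the difference between
the first factor and $k_j(t)=|1+x_js(t+\ii\eta)|^{-2}\le4$ tends to zero in $L^2$. We
replace that factor by $k_j$ and average over $\xi_j$, which is independent of
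$(A_j,M_j)$. We have $E|q_j|^2\le E|\tau(R_j)|^2+2N^{-1}E\tau(R_j\bar R_j)$, and
(\ref{eq:L2}) holds for $M_j$ as well. Hence, uniformly in $j\in J$,
$$\frac\eta\pi\,E\int\xi_j^TF\xi_j/N\,dt
\le E\tau\bigl(A_j(\mathcal P_\eta k_j)(M_j)\bigr)+C\eta+o(1).$$
The function $\mathcal P_\eta k_j$ is bounded and Lipschitz, and is therefore Lipschitz
on symmetric matrices in the Frobenius norm. Both $\|M-M_j\|_F$ and $\|A-A_j\|_F$ are
$O(\|\xi_j\|^2/N)$. So $(A_j,M_j)$ may be replaced by $(A,M)$ at a cost of $o(1)$.
Subtracting $\frac\eta\pi E\int\tau(F)\,dt=E\tau(A)$ and summing over $J$ gives
(\ref{eq:F2}).
\end{IEEEproof}

\subsubsection{Averaging over signs}
By Lemma~\ref{lem:qe}, $N^{-1}\sum_i\hat A_{ii}^2\to v_1=\int g^2f$ in probability. By
(\ref{eq:ident}), $|\sqrt{v_1}-h\sqrt{\I(H)}|\le C\rho$; in particular $v_1>0$ for
small $\rho$.

The null law of $\Xi$ is invariant under right multiplication by orthogonal matrices.
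So the vector $u$ of coordinates of $e_0$ in the eigenbasis may be taken uniform on
the sphere and independent of $(\lambda,\hat A)$. Let $B$ be the off-diagonal part of
$\hat A$. Then (\ref{eq:LR}) reads
$$\log\mathcal L=Z_1+Z_2-\frac v2+o_P(1),\qquad
Z_1=\sqrt{\frac N2}\sum_i\hat A_{ii}u_i^2,\qquad Z_2=\sqrt{\frac N2}\,u^TBu .$$
By (G2), $Z_1$ tends in law to $N(0,v_1)$. Both $Z_1$ and $\Psi$ are measurable with
respect to $\mathcal F=\sigma(\lambda,\hat A,(|u_i|)_i)$.

Let $\Theta$ be an independent diagonal matrix of uniform random signs, and define
$Z_2'$ with $\Theta u$ in place of $u$. Given $\mathcal F$, the variables $Z_2$ and
$Z_2'$ are independent and identically distributed. We have $\|B\|\le2\|A\|$ and
$\tau(B^2)\to v_2=v-v_1$. Moreover,
$$\tau(B\Theta B\Theta)=\frac1N\sum_{i\ne i'}\Theta_{ii}\Theta_{i'i'}B_{ii'}^2$$
has conditional mean zero and conditional variance at most $2\|B\|^4/N$, given $B$.
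Applying (G2) to linear combinations of $B$ and $\Theta B\Theta$ shows that $Z_2$ and
$Z_2'$ converge to independent $N(0,v_2)$ variables. Consequently
$$E\bigl|E(e^{\ii tZ_2}\mid\mathcal F)-e^{-t^2v_2/2}\bigr|^2\to0
\quad\text{for every real }t .$$
In any subsequential limit of $(\Psi,Z_1,Z_2)$, therefore, $Z_2$ is independent of
$(\Psi,Z_1)$. The limit of $\mathcal L$ has mean one, so $\mathcal L$ is uniformly
integrable. With $C_\alpha=\exp(z_{1-\alpha}\sqrt{v_1}-v_1/2)$, integrating out $Z_2$
gives
$$\limsup\bigl\{E(\Psi\mathcal L)-C_\alpha E\Psi\bigr\}
\le E\bigl(e^{\sqrt{v_1}Z-v_1/2}-C_\alpha\bigr)_+=\beta(\sqrt{v_1})-C_\alpha\alpha .$$
In Case 1, $v_1=h^2\I(H)$ does not depend on $\Phi$, and we average this inequality
over $\Phi$ by Fatou's lemma. Since the size is at most $\alpha$, in all cases the
average power has upper limit at most
$\beta(\sqrt{v_1})\le\beta(h\sqrt{\I(H)}+C\rho)$. This completes the proof.

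\end{document}
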